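# Four Bins per Pass: The Memory Required for Entropy-Based Discretization in Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-based discretization cuts the range of a continuous feature into $k$ bins so as to minimize the class entropy left in the bins. Offline algorithms begin by sorting the data. We determine, up to polylogarithmic factors, the memory needed to come within a factor $1+\varepsilon$ of the offline optimum in $p$ passes over $n$ examples in arbitrary order. For fixed $\varepsilon$ and a fixed number of classes, it is $\mathsf{polylog}(n)$ if $k\le 4p-2$, and $\tilde\Theta(k(n/k)^{1/p})$ otherwise. Both upper bounds come from one new summarization technique, which starts fresh quantile summaries wherever it sees the class label change. The lower bounds hold for every constant approximation factor. For randomly shuffled streams, in contrast, one pass and $\tilde O(k)$ memory suffice for every $k$, at an additional error of $\tilde O(k/n)$ bits per example. The results also hold for the Gini index and for classification error.

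## 1 Introduction

Many learning algorithms, including Naive-Bayes and decision trees with multiway splits, first replace a continuous feature by a small number of bins. A standard way to choose the bins is to minimize the entropy of the class labels within them [2, 3]. For sorted data, dynamic programming finds the best $k$ bins [4, 5]. A stream cannot be sorted in small memory, and when its distribution changes over time, its early examples may say little about the later ones.

Pawling, Chawla, and Chaudhary [1] asked how closely a summary of such a stream can match an offline algorithm. They keep, for each class, quantiles spaced exponentially from both ends of the range. From these they estimate the entropy of any split into two bins, with an error that has a multiplicative and an additive part. Two bins are special because each touches an end of the range, where the quantiles are most accurate. Further bins can lie anywhere.

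In this paper we settle the question for any number of bins and passes. An additive guarantee follows from random sampling, but says little about the most useful features, which leave little entropy. We therefore ask for bins whose entropy is within a factor $1+\varepsilon$ of the optimum. For fixed $\varepsilon$, a fixed number of classes, $2\le k\le n/2$, and $p\le\lg n$ passes, we show that the memory required is

$$
\mathsf{polylog}(n)\quad\text{if } k\le 4p-2,\qquad\qquad \tilde\Theta\big(k\,(n/k)^{1/p}\big)\quad\text{if } k\ge 4p-1,
$$

where the tilde hides factors polylogarithmic in $n$. Thus one pass handles two bins, while three need nearly linear memory. Two passes handle six bins, while seven need memory about $\sqrt n$. For constant $k$, exactly $\lceil (k+2)/4\rceil$ passes are necessary and sufficient for polylogarithmic memory.

Our technique is the *nested quantile summary* (Section 3). It discards an example only when the example appears to be surrounded by its own class. If this appearance is misleading in every pass, the data must contain many nested layers of alternating classes, and a good discretization must spend its cuts on those layers (Section 4). We then examine two streaming scenarios suggested by the experiments in [1]. Streams ordered by class give the matching lower bounds, and shuffled streams admit a one-pass algorithm for every $k$ (Section 5).

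### Related Work

The quantiles in [1] are due to Gupta and Zane [6], and smaller summaries with relative rank error have since been found [7, 8]. They answer queries about prefixes and suffixes of the range. Gama and Pinto [9] discretize streams using histograms and evaluate the result empirically. Domingos and Hulten [10] choose splits under an i.i.d. assumption.

The closest worst-case results concern $k=2$. Pham, Ta, and Vu [11] obtain a factor $1+\varepsilon$ for classification error and the Gini index on a domain of size $N$, using $O(1/\beta)$ passes and $\tilde O(N^\beta/\varepsilon^2)$ memory. Ta and Vu [12] give tight one-pass bounds for additive error. We know of no earlier tradeoff between passes and memory for $k\ge3$. Streaming histograms [13, 14] also use $k$ intervals, but approximate a numerical sequence or a frequency vector. In distributed learning, the least classification error can be approximated within a constant factor using little communication [15], while matching it exactly can require communication proportional to that error [16].

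We borrow several tools. The role of label changes in discretization goes back to [3, 5], and narrowing a set of candidates geometrically with each pass goes back to Munro and Paterson [17]. Our lower bound uses round elimination [18, 19], which Guha and McGregor [20] adapted to streams, and a direct-sum argument based on information [21]. The nested summary, its analysis, and the matching hard instances are our contributions.

## 2 Motivating Applications

Our applications are discretization and feature selection. We treat one feature. Running one copy of the algorithm per feature selects a feature whose best $k$-way split has nearly the least entropy.

The stream $S$ has $n$ examples, each a feature value with one of $c$ labels, $2\le c\le n$. The length is known, every pass has the same order, and the output is produced at the end. A word holds a feature value or $O(\log n)$ bits. "With high probability" means with probability $1-O(1/n)$. The *sorted order* arranges the examples by value, breaking ties by position in the stream. A *run* is a maximal stretch of this order with a single label.

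For a nonnegative vector $a$ of class counts with sum $|a|$, let

$$
\Phi(a)=\sum_y a_y\lg\frac{|a|}{a_y}.
$$

A *discretization* $D$ has cuts $-\infty=v_0\le v_1\le\dots\le v_k=\infty$ and bins $(v_{j-1},v_j]$, which may be empty. Its cost, $\mathrm{cost}_S(D)$, is the sum of $\Phi$ over the count vectors of its bins. This is $n$ times the entropy left by $D$. The least cost is $\mathrm{OPT}(S)$.

Put $\Lambda=\lg(6n)$, and let $\mathbf 1$ be the all-ones vector. We use only three properties of $\Phi$.

- **(P1)** $\Phi$ is nondecreasing in each coordinate, and $\Phi(\gamma a)=\gamma\Phi(a)$ for $\gamma\geq 0$.
- **(P2)** $\Phi(a)\ge|a|-\max_y a_y$, and $\Phi(a)=0$ if at most one class occurs.
- **(P3)** If $|a|\le n$ and $\delta\ge1$, then $\Phi(a+\delta\mathbf 1)\le\Phi(a)+c\delta\Lambda$.

Monotonicity follows from $\partial\Phi/\partial a_y=\lg(|a|/a_y)$. For (P2), every class other than a largest one has $a_y\le|a|/2$. For (P3), the derivative of $\Phi(a+s\mathbf 1)$ on $0<s\le\delta$ is at most $c\lg((n+c\delta)/s)$, which integrates to $c\delta\lg(e(n/\delta+c))$.

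The classification error $|a|-\max_y a_y$ and the Gini cost $|a|-\sum_y a_y^2/|a|$ have the same properties, their slopes in each coordinate lying in $[0,2]$. All our theorems therefore apply to them too.

## 3 Summarization Methods

In this section the input is a stream $T$ of at most $n$ examples. We are given an accuracy $0<\eta\le 1/10$ and a positive integer budget $B$. The summary is designed for the case $\mathrm{OPT}(T)\le B$, to which Section 4 reduces the general case.

Put $r=k+2B$. If $\mathrm{OPT}(T)\le B$, then $T$ has at most $r$ runs. Indeed, by (P2) we can delete at most $B$ examples and leave at most $k$ runs, and restoring an example adds at most two. We assume $r<n$, since otherwise we can store $T$.

### 3.1 Left and Right Quantile Summary

We need a version of the two-sided quantiles of [1] that never underestimates. The construction is standard; see [7].

**Lemma 1.** *For a stream of at most $n$ values, $O(\eta^{-1}\log^3n)$ words suffice to maintain step functions $L$ and $R$, with steps at stored values, such that for every $v$*

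$$
\#\{x\le v\}\le L(v)\le(1+\eta)\#\{x\le v\},\qquad \#\{x>v\}\le R(v)\le(1+\eta)\#\{x>v\}.
$$

*Proof.* Represent a new value $x$ by the function $v\mapsto[x\le v]$ at level 0. Whenever two functions share a level, add them, round every positive value up to a power of $1+\eta/(2\lg n)$, and put the result at the next level. Let $L$ be the sum of the functions held. There are at most $1+\lg n$ of them, each with $O(\eta^{-1}\log^2n)$ steps. The roundings compound to a factor of at most $e^{\eta/2}\le1+\eta$. The construction of $R$ is symmetric. ∎

### 3.2 Nested Quantile Summary

The summary maintains a list of *live groups*, initially empty. A group has a label, a set of *members*, and a *hull*. The hull is an interval of the sorted order, represented by its two endpoints. A group stores some of its members, called *chosen*. Its other members form its *core*.

When a group is *closed*, it *pins* its chosen members and the endpoints of its hull. Pinned examples are kept until the algorithm ends.

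When an example $z$ with label $y$ arrives, there are three cases.

1. If $z$ lies in the hull of a live group with label $y$, the list is unchanged.
2. If $z$ lies in no live hull, and a live group next to $z$ has label $y$, we extend that group's hull to $z$. If neither neighbor has label $y$, we create a group with label $y$ and hull $[z,z]$.
3. If $z$ lies in the hull $[z_1,z_4]$ of a live group $g$ with another label, then $z$ *breaks* $g$. We close $g$, and let $z_2$ and $z_3$ be the pinned examples nearest to $z$ on its left and right. We replace $g$ by three new groups without members: $[z_1,z_2]$ and $[z_3,z_4]$ with the label of $g$, and $[z,z]$ with label $y$.

Then $z$ *joins*, as a member, the live group whose hull contains it.

At the end of a pass, all live groups are closed simultaneously. We call these groups *unbroken*. The next pass starts with new groups that have the same labels and hulls and no members. Thus each group belongs to one pass, and each example joins one group per pass.

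Every step preserves two invariants.

- **(I1)** Live hulls are disjoint, their endpoints have the labels of their groups, and consecutive live groups have different labels.
- **(I2)** Every pinned example lies in a live hull of its own label.

For case 3, note that the invariants force all pinned examples in $[z_1,z_4]$ to have the label of $g$, and that the two outer groups cover them.

By (I1), the number of live groups is at most the number of runs. We abort if it exceeds $r$. This number never decreases, and a break raises it by two while creating three groups. So each pass has at most $3r/2$ groups.

We use one of two rules for choosing members.

**Extreme rule (for $k\le4p-2$).** A group chooses its $2B+1$ smallest members, called its *left block*, and its $2B+1$ largest, called its *right block*. A member that belongs to neither block enters the core and stays there.

**Sampling rule (for any $k$).** Let $b=(n/r)^{1/p}$ and $M=\lceil42\,b\ln n\rceil$. In pass $j$, each example is *marked* independently with probability $q_j=b^{j-p}$. In pass 1, every marked member is chosen, and we abort if there are more than $rM$ in total. In later passes, each group chooses its first $M$ marked members.

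In the last pass, each group $g$ also feeds its core to its own copy $(L_g,R_g)$ of the summary in Lemma 1. These copies take $O(r\eta^{-1}\log^3n)$ words. Everything else takes $O(prB)$ words under the extreme rule and $O(prb\log n)$ words under the sampling rule.

### 3.3 Computing a Discretization

We estimate the number of examples of class $y$ in a bin $J=(u,v]$ by

$$
\tilde a_y(J)=\sum_g\Big(\#\{\text{chosen members of }g\text{ in }J\}+\min\{L_g(v),R_g(u)\}\Big),\tag{1}
$$

where $g$ ranges over the groups of the last pass with label $y$. We return the discretization $D$ minimizing $\sum_{J\in D}\Phi(\tilde a(J))$, together with the minimum $V$. Since (1) never underestimates, (P1) gives $\mathrm{cost}_T(D)\le V$ on every input.

The estimates change only at stored values, so it suffices to try those values and $-\infty$ as cuts. Dynamic programming finds the minimum in polynomial time. Keeping two rows of the table, and recomputing them to recover each cut, increases the memory by only a constant factor. We treat $\Phi$ as evaluated exactly, since a small upward relative rounding can be absorbed into $\eta$.

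## 4 Analytical Evaluation of Nested Quantiles

We now compare the summary with the offline optimum on an arbitrary stream.

**Theorem 1.** *Let $0<\varepsilon\le1$, $2\le k\le n$, and $1\le p\le\lg n$. There is a polynomial-time $p$-pass algorithm that, with high probability, outputs a discretization $D$ and a number $U$ such that*

$$
\mathrm{cost}_S(D)\le U\le(1+\varepsilon)\,\mathrm{OPT}(S).
$$

*If $k\le4p-2$, it uses $\mathrm{poly}(c,1/\varepsilon,\log n)$ words. For any $k$, it uses at most $k(n/k)^{1/p}\,\mathrm{poly}(c,1/\varepsilon,\log n)$ words.*

We first relate the groups of consecutive passes, then analyze the two rules, and finally remove the assumption $\mathrm{OPT}(T)\le B$.

Write $H(g)$ for the hull of $g$ when it is closed. Suppose $f$ and $g$ have different labels and $H(f)$ meets $H(g)$. By (I1) they were not closed simultaneously; say $f$ was closed first. By (I1) and (I2), $H(g)$ contains no example pinned by $f$. In particular it contains neither endpoint of $H(f)$, so $H(g)\subset H(f)$. We denote this situation by $g\sqsubset f$. Note that *if $g\sqsubset f$, every member of $f$ in $H(g)$ belongs to the core of $f$.*

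**Lemma 2.**

*(i) Let $g$ be a group of pass $j\ge2$, broken by the example $e$. Let $z\in H(g)$ have the label of $g$ and precede $e$ in the stream. Let $h$ and $g'$ be the groups that $e$ and $z$, respectively, joined in pass $j-1$. Then $g\sqsubset h\sqsubset g'$, and $g'$ was broken.*

*(ii) Let $g$ be an unbroken group of pass $p$, and let $z\in H(g)$ have another label. Let $f$ be the group that $z$ joined in pass $p$. Then $g\sqsubset f$, and $f$ was broken.*

*Proof.* (i) The groups $g$ and $h$ have different labels, both hulls contain $e$, and $h$ belongs to an earlier pass. Hence $g\sqsubset h$, and so $z\in H(h)$.

Consider the moment just before $h$ is closed. The example $e$ has arrived in pass $j-1$, so $z$ has already joined $g'$. If $g'$ were still live, two live hulls would contain $z$, contrary to (I1). So $g'$ was closed before $h$. This gives $h\sqsubset g'$. It also shows that $g'$ was closed before the end of its pass, which means that it was broken.

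(ii) The labels of $f$ and $g$ differ, both hulls contain $z$, and $g$ is closed at the very end. So $f$ was closed strictly earlier. ∎

Say that the summary *resolves* a discretization $D$ if every group of the last pass satisfies at least one of the following:

- **(a)** its core is contained in two consecutive bins of $D$;
- **(b)** it is unbroken, and every example in its hull has its label.

**Lemma 3.** *If the summary resolves $D$, then $V\le(1+\eta)\,\mathrm{cost}_T(D)$.*

*Proof.* Let $J=(u,v]$ be a bin of $D$ with true counts $a(J)$. Call $J$ *interior* to a group $g$ of the last pass if $g$ has core members on both sides of $J$. If $J$ is not interior to $g$, then one of $L_g(v)$ and $R_g(u)$ estimates exactly the part of the core in $J$. The term of $g$ in (1) is then correct within a factor $1+\eta$. So if $J$ is interior to no group, (P1) gives $\Phi(\tilde a(J))\le(1+\eta)\Phi(a(J))$.

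Suppose $J$ is interior to $g$. Then (a) fails for $g$, so (b) holds, and every example in $J$ has the label of $g$. There is only one such group: its hull contains the last example with value at most $u$, and the unbroken groups of a pass have disjoint hulls. For every other label $y$ we thus have $\tilde a_y(J)\le(1+\eta)a_y(J)=0$. By (P2), $\Phi(\tilde a(J))=0$. Summing over the bins proves the lemma. ∎

**Lemma 4.** *If $k\le4p-2$, the summary with the extreme rule resolves every $D$ with $\mathrm{cost}_T(D)\le B$.*

*Proof.* A *nest of depth $d$* is a chain $g_d\sqsubset\dots\sqsubset g_1$ of groups with nonempty cores, in which $H(g_{i+1})$ contains a core member of $g_i$ for each $i<d$. Since $H(g_{i+1})$ contains no chosen member of $g_i$, it lies between the two blocks of $g_i$. The sorted order therefore contains the left blocks of $g_1,\dots,g_d$, then the core of $g_d$, then the right blocks of $g_d,\dots,g_1$.

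A bin containing the medians of two consecutive left blocks would contain $B+1$ examples from each of two classes. By (P2) it would cost more than $B$. So the medians of the left blocks lie in $d$ different bins, and the same holds on the right. Hence

$$
\text{the core of }g_d\text{ lies in the bins numbered }d,\dots,k-d+1.\tag{2}
$$

We claim that a broken group $g$ of pass $j$ with nonempty core is the innermost group of a nest of depth $2j-1$. This is trivial for $j=1$. For $j\ge2$, apply Lemma 2(i) to any member $z$ of $g$. Then $e\in H(g)$ is a core member of $h$, and $z\in H(h)$ is a core member of the broken group $g'$. By induction, $g'$ is innermost in a nest of depth $2j-3$. Appending $h$ and $g$ proves the claim.

Now let $g$ be a group of pass $p$. If its core is empty, (a) holds, so suppose it is not. If $g$ was broken, (2) with $d=2p-1$ confines its core to bins $2p-1$ and $2p$, and (a) holds.

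If $g$ is unbroken and violates (b), Lemma 2(ii) gives a broken group $f$ of pass $p$, with $g\sqsubset f$ and a core member in $H(g)$. By the claim applied to $f$, the group $g$ is innermost in a nest of depth $2p$. This contradicts (2), because $k-2p+1<2p$. ∎

**Lemma 5.** *If $\mathrm{OPT}(T)\le B$, then with high probability the summary with the sampling rule does not abort and resolves every discretization.*

*Proof.* We use the Chernoff bound $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\mathbb EX$. Pass 1 has at most $nq_1=rb$ marks in expectation, so with high probability there is no abort.

A *box* is the set of examples that have a given label, lie in a given interval of the sorted order, and precede a given example in the stream. There are at most $n^4$ boxes. Fix a box $Z$ and a pass $j\ge2$. If $q_{j-1}|Z|>7\ln n$, then $Z$ has no mark in pass $j-1$ with probability at most $n^{-7}$. Otherwise $Z$ has at most $7b\ln n$ marks in pass $j$ in expectation, and more than $M$ with probability at most $n^{-7}$. So with high probability, every box with no mark in one pass has at most $M$ marks in the next.

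On this event, we show by induction on the pass that every broken group chooses all its marked members. This holds in pass 1 by definition. Let $g$ be broken by $e$ in pass $j\ge2$. Let $Z$ be the box of examples in $H(g)$ that have the label of $g$ and precede $e$. It contains all members of $g$. By Lemma 2(i), each $z\in Z$ was a core member of a broken group in pass $j-1$. By induction, $z$ was not marked in that pass. Hence $Z$ has at most $M$ marks in pass $j$, and $g$ chooses all its marked members.

Since $q_p=1$, the broken groups of pass $p$ have empty cores and satisfy (a). By Lemma 2(ii), the unbroken groups then satisfy (b). ∎

*Proof of Theorem 1.* Set

$$
\eta=\varepsilon/10,\qquad\lambda=2\lceil42\ln n\rceil,\qquad E=2kc\lambda\Lambda/\eta,\qquad B=\lceil8E/\eta\rceil.
$$

For each rate $\rho=1,\frac12,\frac14,\dots$ with $\rho\ge1/n$, let $T_\rho$ contain each example with probability $\rho$. We decide membership by a $\lambda$-wise independent hash of the position in the stream, so every pass sees the same sample.

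Bellare and Rompel [22] show that, for even $\lambda\ge4$, a sum $X$ of $\lambda$-wise independent $[0,1]$ variables with mean $\mu$ satisfies

$$
\Pr[\,|X-\mu|\ge A\,]\le8\big((\lambda\mu+\lambda^2)/A^2\big)^{\lambda/2}.
$$

For $A=\eta\mu+2\lambda/\eta$ this is at most $8\cdot2^{-\lambda}$. Let $a$ be the count vector of an interval in $S$, and let $\hat a$ be its count vector in $T_\rho$ divided by $\rho$. By a union bound, with high probability every rate, interval, and class satisfies

$$
|\hat a_y-a_y|\le\eta a_y+\delta,\qquad\text{where }\delta=2\lambda/(\eta\rho).\tag{3}
$$

Then $\hat a\le(1+\eta)(a+\delta\mathbf 1)$ and $(1-\eta)a\le\min(a,\hat a)+\delta\mathbf 1$, coordinatewise. Apply (P1) and (P3) and sum over the bins. For every $D$ we obtain

$$
(1-\eta)\rho\,\mathrm{cost}_S(D)-E\;\le\;\mathrm{cost}_{T_\rho}(D)\;\le\;(1+\eta)\big(\rho\,\mathrm{cost}_S(D)+E\big).\tag{4}
$$

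Run the summary on all the samples in parallel. Each copy that does not abort returns a pair $(D_\rho,V_\rho)$. Put $U_1=V_1$, and for $\rho<1$ put

$$
U_\rho=\frac{V_\rho+E}{(1-\eta)\rho}.\tag{5}
$$

By (4), $\mathrm{cost}_S(D_\rho)\le U_\rho$. We output the candidate with the least $U_\rho$.

If $\mathrm{OPT}(S)\le2E/\eta$, Lemmas 3–5 give $U_1\le(1+\eta)\mathrm{OPT}(S)$. Otherwise, since $\mathrm{OPT}(S)\le\Phi(n\mathbf 1)\le nE$, one of the rates satisfies $E/\eta<\rho\,\mathrm{OPT}(S)\le2E/\eta$. For this rate, (4) gives

$$
\mathrm{OPT}(T_\rho)\le(1+\eta)^2\rho\,\mathrm{OPT}(S)\le B.
$$

Lemmas 3–5 now give

$$
U_\rho\le\frac{(1+\eta)^3+\eta}{1-\eta}\,\mathrm{OPT}(S)\le(1+\varepsilon)\,\mathrm{OPT}(S).
$$

There are $O(\log n)$ copies, and $k\le r=O(kc\,\varepsilon^{-2}\log^2n)$. The memory bounds follow from Section 3.2, using $k<4\lg n$ for the extreme rule and $b\le(n/k)^{1/p}$ for the sampling rule. ∎

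## 5 Evaluation under Streaming Scenarios

The experiments in [1] found a large difference between shuffled streams and streams with an imposed order. We prove such a difference for all algorithms, and show that Theorem 1 is tight.

### 5.1 Streams Ordered by Class

**Theorem 2.** *Let $\alpha\ge1$ and $4p-1\le k\le n/2$. Suppose a $p$-pass algorithm with $s$ bits of memory outputs a discretization of cost at most $\alpha\,\mathrm{OPT}(S)$ with probability at least $2/3$. Then*

$$
s=\begin{cases}\Omega\big(p^{-4}\,k\,(n/k)^{1/p}\big)&\text{if }k\ge4p+1,\\[2pt]\Omega\big(p^{-3}\,(n/(\alpha\log n))^{1/p}\big)&\text{if }k\in\{4p-1,4p\}.\end{cases}
$$

*This holds even if there are two classes, one arrives entirely before the other, and the feature values are integers of $O(\log n)$ bits.*

Theorems 1 and 2 together give the characterization stated in the introduction.

We reduce from a communication game. Fix an integer $m\ge1$ and define

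$$
\mathcal O_0=\{*\},\quad\mathcal N_0=\{0,1\},\qquad\mathcal O_\ell=(\mathcal N_{\ell-1})^m,\quad\mathcal N_\ell=[m]\times\mathcal O_{\ell-1}.
$$

An *instance of depth $\ell$* is a pair $(O_\ell,N_\ell)\in\mathcal O_\ell\times\mathcal N_\ell$, with each part held by a different player. Writing $N_\ell=(i_\ell,O_{\ell-1})$ and $N_{\ell-1}=O_\ell[i_\ell]$ gives an instance of depth $\ell-1$ with the players' roles exchanged. The *value* of the instance is the bit $N_0$ reached in this way.

**Lemma 6.** *Alice holds the parts $O_d$, and Bob the parts $N_d$, of $K$ independent uniform instances of depth $d$. They alternate $d$ messages of $s$ bits, starting with Alice. If the receiver of the last message outputs all $K$ values with probability at least $2/3$, then $s\ge Km/(18d^3)$.*

*Proof.* By averaging, we may assume that the protocol is deterministic. Let $\Pi$ be its transcript. Since the instances are independent, one of them, $X$, has mutual information $\mathrm I(X;\Pi)\le\theta:=ds/K$, measured in nats. All notation below refers to this instance.

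Number the messages $\Pi_d,\dots,\Pi_1$ in the order sent, so that the holder of $O_\ell$ sends $\Pi_\ell$. Put

$$
F_\ell=(\Pi_d,i_d,\dots,\Pi_{\ell+1},i_{\ell+1}).
$$

This is the transcript of a deterministic protocol in which the players also announce the indices. Their inputs are therefore independent given $F_\ell$. Given $F_\ell$, the pair $(O_\ell,\Pi_\ell)$ depends only on one player's input and $N_\ell$ only on the other's.

Let $\Delta_\ell$ be the expected total variation distance between the law of $N_\ell$ given $F_\ell$ and the uniform law. Then $\Delta_d=0$. Let $\tau_i\in[0,1]$ be the distance from uniform of $O_\ell[i]$ given $(F_\ell,\Pi_\ell)$. By conditional independence, $\Delta_{\ell-1}=\mathbb E\,\tau_{i_\ell}$, and replacing $i_\ell$ by an independent uniform index changes this expectation by at most $\Delta_\ell$. Thus

$$
\Delta_{\ell-1}\le\Delta_\ell+\frac1m\sum_{i=1}^m\mathbb E\,\tau_i\le\Delta_\ell+\sqrt{\frac{\mathrm I(O_\ell;F_\ell,\Pi_\ell)}{2m}}.
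$$

The second step uses the inequalities of Pinsker and Jensen, and the fact that the coordinates of $O_\ell$ are independent and uniform. Since $O_\ell$ is also independent of $i_d,\dots,i_{\ell+1}$, and all of these are functions of $X$,

$$
\mathrm I(O_\ell;F_\ell,\Pi_\ell)\le\mathrm I(O_\ell;\Pi\mid i_d,\dots,i_{\ell+1})\le\mathrm I(X;\Pi)\le\theta.
$$

Hence $\Delta_0\le d\sqrt{\theta/(2m)}$. The last receiver holds $O_0$, so the output is independent of $N_0$ given $F_0$. It is correct with probability at most $1/2+\Delta_0$. Therefore $\Delta_0\ge1/6$, which gives the bound. ∎

*Proof of Theorem 2.* Let $d=2p-1$. Alice creates examples labeled $+$, and Bob creates examples labeled $-$. Her examples come first, so the players can simulate $p$ passes with $d$ messages, after which Bob has the output.

We use ordered sets of positions, identified with consecutive integers. The set $P_0$ has five positions. The set $P_\ell$ consists of a *guard* position, then $m$ copies of $P_{\ell-1}$, then another guard. Given a weight $W$, the inputs at depth $\ell\ge1$ are encoded in $P_\ell$ as follows.

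- The holder of $O_\ell$ puts $W$ examples on each guard and, for every $i$, encodes $O_\ell[i]$ in the $i$th copy of $P_{\ell-1}$.
- The holder of $N_\ell=(i_\ell,O_{\ell-1})$ encodes $O_{\ell-1}$ in copy $i_\ell$ only.

Copy $i_\ell$ then contains the encoding of the instance $(O_{\ell-1},N_{\ell-1})$. Every example outside that copy, including the guards on both sides, belongs to the holder of $O_\ell$. So the sorted order consists of:

- $d$ single-label stretches $+,-,\dots,+$, each containing a guard;
- one *active* copy of $P_0$, in which Bob encodes $*$ and Alice encodes the value of the instance;
- $d$ more stretches $+,-,\dots,+$, each containing a guard.

Each player's recursion branches only at every second level. Hence guards are placed at most $m^p$ times at each level, and each player makes at most $m^p$ encodings at depth 0. It remains to specify these encodings.

*Case 1: $k\ge4p+1$.* Take $W=1$. Encode $*$ by one example at each of the positions $1,3,5$, and a bit $\beta$ by one example at position $2+2\beta$. An instance then has $2d+3=4p+1$ runs and at most $(4p+2)m^p$ examples.

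Place $K=\lfloor(k-1)/(4p)\rfloor\ge k/(8p)$ instances side by side. This gives $4pK+1$ runs. Add single examples of alternating labels on the right until there are exactly $k$ runs. There are at most $2km^p$ examples, so we take $m=\lfloor(n/2k)^{1/p}\rfloor\ge1$. The number of Bob's examples is fixed, and Alice pads the stream to length $n$ by repeating the leftmost guard.

Now $\mathrm{OPT}(S)=0$, so the bins of a successful output coincide with the runs. The middle run of each instance is Alice's example in the active copy. Bob has examples at both adjacent positions, so its bin contains just one position, which reveals the value. By Lemma 6,

$$
s\ge Km/(18d^3)=\Omega\big(p^{-4}k(n/k)^{1/p}\big).
$$

*Case 2: $k\in\{4p-1,4p\}$.* Use one instance, with $W=\lfloor2\alpha\Lambda\rfloor+1$. Encode $*$ by $W$ examples at position 1 and one example at position 3. Encode the bit 1 by $W$ examples at position 2, and the bit 0 by no examples. If $k=4p$, add $W$ examples labeled $-$ at a new rightmost position.

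There are at most $6pWm^p$ examples, so we take $m=\lfloor(n/(6pW))^{1/p}\rfloor$ and pad as before. If $m=0$, the claimed bound is at most a constant and there is nothing to prove.

If the value is 0, there are exactly $k$ runs. A successful output has cost zero, and its bin number $2p$ contains positions 1 and 3 of the active copy.

If the value is 1, deleting the example at position 3 of the active copy leaves exactly $k$ runs. By (P1)–(P3), $\mathrm{OPT}(S)\le2\Lambda$, so a successful output costs less than $W$. Call a position *heavy* if it holds at least $W$ examples. Each of the $k$ runs has a heavy position. By (P2), heavy positions from different runs must lie in different bins. So the only heavy position in bin $2p$ is position 1 of the active copy. This bin excludes position 2 of that copy, and hence also position 3.

Bob therefore answers 0 exactly when bin $2p$ contains positions 1 and 3 of some copy of $P_0$ in which he placed examples. Lemma 6 with $K=1$ gives the bound.

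In both cases the number of positions is polynomial in $n$, since $|P_d|\le(2d+5)m^d$. ∎

### 5.2 Stationary Streams

Following [1], we model a stationary stream as a uniformly random shuffle of an arbitrary dataset.

**Theorem 3.** *Let $0<\varepsilon\le1$. On a shuffled stream, one pass and $k\,\mathrm{poly}(c,1/\varepsilon,\log n)$ words suffice to output, with high probability, a discretization of cost at most*

$$
(1+\varepsilon)\,\mathrm{OPT}(S)+O(kc\,\varepsilon^{-1}\log^2n).
$$

*Proof.* Keep $\eta,\lambda,E,B,r$ from Section 4. Let $T_j$ be the segment of the stream at positions $2^j,\dots,2^{j+1}-1$, and ignore an incomplete final segment. Each $T_j$ is a uniform sample containing a fraction $\rho_j=2^j/n$ of the data. The last one has $\rho_j>1/4$.

Chernoff bounds remain valid for sampling without replacement [23]. So with high probability (3) and (4) hold for every segment.

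For an interval of values and a label, let $Z$ be the set of examples in the interval that do not have this label. If $\rho_{j-1}|Z|>7\ln n$, then $Z$ misses $T_{j-1}$ with probability at most $n^{-7}$. Otherwise $|Z\cap T_j|>\lambda$ with probability at most $2^{-\lambda}$. So with high probability, every such $Z$ that misses $T_{j-1}$ has at most $\lambda$ examples in $T_j$.

The algorithm keeps a set of *separator* values, and a label for each open interval between them. We call these intervals *cells*. Initially there is one cell, with any label. During each segment, it does the following afresh:

- it counts the examples of each class at each separator;
- it stores the examples that disagree with the label of their cell;
- it feeds the agreeing examples of each cell to a summary from Lemma 1.

After the segment, it estimates counts as in (1), computes a pair $(D_j,V_j)$ as in Section 3.3, and computes the bound $U_j\geq\mathrm{cost}_S(D_j)$ from (5).

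It then updates the cells. A cell that received exactly one label adopts that label. A cell that received several labels is *mixed*. The values of its disagreeing examples become separators, and the resulting cells inherit its label. The algorithm stops early if a cell receives more than $\lambda$ disagreeing examples, or if more than $r$ cells are mixed. It outputs the candidate with the least $U_j$.

Each segment adds at most $r\lambda$ separators, which gives the memory bound. After an update, no example of the segment just read disagrees with its cell. So each cell receives at most $\lambda$ disagreeing examples in the next segment.

Let $j$ be the last index with $\rho_j\mathrm{OPT}(S)\le2E/\eta$; the index 0 qualifies. By (4), $\mathrm{OPT}(T_i)\le B$ for all $i\le j$. These segments have at most $r$ runs, and hence fewer than $r$ mixed cells. So the algorithm completes segment $j$.

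Consider a bin of an optimal discretization of $T_j$. Its counts are estimated within a factor $1+\eta$, unless some cell has agreeing examples on both sides of it. In that case the bin lies inside this cell, and all its estimated counts but one are at most $\lambda$. Its estimated cost is then at most $2c\lambda\Lambda\le E/k$, by (P1)–(P3). Therefore $V_j\le(1+\eta)\mathrm{OPT}(T_j)+E$, and (4) and (5) give

$$
U_j\le(1+4\eta)\,\mathrm{OPT}(S)+4E/\rho_j.
$$

If $T_j$ is the last segment, then $E/\rho_j<4E$. Otherwise $E/\rho_j<\eta\,\mathrm{OPT}(S)$. In both cases $U_j\le(1+\varepsilon)\mathrm{OPT}(S)+16E$. ∎

The additive term does not by itself account for the saving. If each example in Case 1 of Theorem 2 is repeated more than $16E$ times, the same guarantee still forces an output of cost zero. For five bins and fixed $\varepsilon$ and $c$, this guarantee thus takes polylogarithmic memory in one pass over a shuffled stream, and $\tilde\Omega(n)$ memory in one pass over a stream ordered by class.

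## 6 Conclusion

We have determined, up to polylogarithmic factors, the memory needed to approximate the best entropy-based discretization of a stream. For a constant number of bins and polylogarithmic memory, the first pass supports two bins and each further pass supports exactly four more. Beyond that threshold the memory is $\tilde\Theta(k(n/k)^{1/p})$. The nested quantile summary attains both bounds. When the stream is shuffled and an additive error of $\tilde O(k/n)$ per example is acceptable, one pass is enough.

Our evaluation is analytical, and we have not optimized the dependence on $\varepsilon$, $c$, or $\log n$. The corresponding tradeoff for decision trees that split on several features remains open.
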